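# Bin Packing with Fragmentable Items: the Exact Optimum for $N$ Random Items Filling Bins of Capacity $N^\alpha$, $\alpha>1$ Not an Integer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of filling identical bins with items that may be cut, using as few fragments as possible. The $N$ item sizes are uniformly random between $1$ and the capacity $C$, conditioned on exactly filling some number $M$ of bins. Suppose that $N^{k-2+\varepsilon}\le C\le N^{k-1-\varepsilon}$, for a fixed integer $k\ge3$ and a fixed $\varepsilon>0$. We prove that, with probability tending to one, the optimum is exactly $N+M-\lfloor (N+P)/k\rfloor$. Here $P$ is the largest number of disjoint sets of fewer than $k$ items that each fill a whole number of bins. With probability tending to one, this value is also computed in polynomial time.

## 1 Introduction

Several versions of bin packing allow an item to be divided at some price [1], [2]. LeCun, Mautor, Quessette and Weisser [3] introduced the version, called Min-FIBP, in which the bins are given and the number of fragments is minimized. It models the settlement of debts with few transfers and the assignment of traffic to few wavelengths. They showed that it is strongly NP-hard and gave a $\frac65$-approximation for identical bins. For unequal bins that must be filled exactly, the problem is APX-hard and has a $(\frac65+\varepsilon)$-approximation [4]. Exact methods have been studied through mathematical programming [5].

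The paper [3] ends by asking how the problem can be solved efficiently, exactly or by heuristics. We answer this for the optimal value of random instances with identical, exactly filled bins, whenever $C=N^{\alpha+o(1)}$ and $\alpha>1$ is not an integer. The optimum is then given, with high probability, by a formula with no error term.

The formula rests on the notion of *block* from [3]: a set of items that fills a whole number of bins. Minimizing fragments amounts to maximizing blocks. In our range, blocks of $k-1$ items are rare and blocks of $k$ items are plentiful. We show that one can take a largest disjoint family of the rare blocks, drop at most $k-1$ of them for divisibility, and split *all* the other items into blocks of size $k$.

Exact partitions of random integers have been studied for two parts [6] and for a fixed number of parts [7]. Here the number of parts is linear in $N$. The closest result we know is the random Hall–Paige theorem of Müyesser and Pokrovskiy [8]. It holds in every finite group, and in our terms it concerns triples with $C$ at most about $N^{1+10^{-100}}$. Theorems on perfect matchings in random hypergraphs [9], [10] do not apply directly, for two reasons. First, the blocks are far from independent, since $N$ numbers determine all of them. Second, once the rare blocks are removed, the remaining items no longer form a uniformly random instance. Ignoring these blocks would cost a polynomial number of fragments.

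The proof uses spread measures [10], an adaptation of the minimal fragment argument of Park and Pham [11], and a colouring theorem of Molloy and Reed [12]. Zero-sum sets are also absorbed in [8], by a different construction. Pham and Sauermann [13] repair a random ordering by local changes in another problem on partial sums, and Section 3.2 follows the same principle.

Section 2 presents the model, the results and some general properties. Section 3 builds an optimal solution. Section 4 lists questions that remain open.

## 2 Random Instances with Fragmentable Items

### 2.1 Presentation of the model

We fix an integer $k\ge3$ and a real $\varepsilon>0$, and use the following notations.

- There are $N$ items. All bins have capacity $C$, where
$$N^{k-2+\varepsilon}\le C\le N^{k-1-\varepsilon}.\tag{1}$$
- The vector of sizes $(s_1,\dots,s_N)$ is uniform among the vectors of $[1..C]^N$ whose sum is a multiple of $C$. There are $M=\sum_i s_i/C$ bins.
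- $S^*$ is the minimum number of fragments. An uncut item counts as one fragment.
- $D=\binom N{k-1}/C$. Thus $D=\Omega(N^\varepsilon)$ and $D=O(N^{1-\varepsilon})$.

From now on sizes are added modulo $C$. Any $N-1$ of them are independent and uniform in $\mathbb Z_C$.

Hidden constants depend only on $k$ and $\varepsilon$, and $\tilde O$ also hides a fixed power of $\log N$. An event holds *w.h.p.* if its probability tends to $1$ as $N\to\infty$.

**Definition 1.** *A **block** is a nonempty set of items whose sum is $0$ modulo $C$. Its **size** is its number of items, and a $k$-block is a block of size $k$. A block is **short** if its size is less than $k$. We write $X$ for the union of the short blocks and $P$ for the maximum number of disjoint short blocks.*

In [3] blocks are required to be minimal. This is automatic in a partition with the most blocks.

### 2.2 The optimum

**Theorem 1.** *Under (1), the random instance above satisfies w.h.p.*
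$$S^*=N+M-\Big\lfloor\frac{N+P}{k}\Big\rfloor\qquad\text{and}\qquad P=(1+o(1))D.$$
*For fixed $k$ and $\varepsilon$, a deterministic polynomial-time algorithm returns a number that is always at most $S^*$ and w.h.p. equal to $S^*$.*

The main work is the following statement. Both theorems are proved in Section 3.4.

**Theorem 2.** *Assume (1). Let $\mathcal F$ be a family of disjoint short blocks of the random instance, chosen by a rule that sees only $X$ and the sizes of its items. Suppose that w.h.p. $k$ divides the number of items not covered by $\mathcal F$. Then w.h.p. these items can be partitioned into $k$-blocks.*

### 2.3 Some properties

**Property 1** ([3], Property 11). *If $B^*$ is the maximum number of blocks in a partition of the items, then $S^*=N+M-B^*$.*

*Proof.* A block of $a$ items that fills $l$ bins can be packed sequentially with at most $a+l-1$ fragments. Conversely, take a packing and join each item to the bins it uses. All bins are full, so the items of each connected component form a block. The number of edges is at least $N+M$ minus the number of components. □

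**Property 2.** *W.h.p. every short block has size $k-1$, every connected component of the hypergraph of short blocks has $O(1)$ items, $P=(1+o(1))D$ and $|X|=O(D)$.*

*Proof.* The expected number of blocks of size at most $k-2$ is $O(N^{k-2}/C)=o(1)$. The number of $(k-1)$-blocks is a sum of pairwise independent indicators with mean $D$, so it is $(1+o(1))D$ w.h.p.

Consider sequences of $f$ blocks of size $k-1$ in which each block after the first meets an earlier one and contains a new item. Their expected number is $O(N^{k-1+(k-2)(f-1)}C^{-f})=O(DN^{-\varepsilon(f-1)})$. With $f=2$, only $o(D)$ pairs of blocks intersect w.h.p. With $f>1/\varepsilon$, w.h.p. there is no such sequence, so no component has more than $kf$ items. □

The next property counts the representations of a residue as a sum.

**Property 3.** *Let $Z$ be a fixed multiset of at most $N$ residues, with multiplicities $\tilde O(1)$. Let $y_1,\dots,y_n$, with $n\le N$, be random residues. Assume that each $y_i$ with $i<n$, given the earlier ones, takes each value with probability at most $2/C$. Let $f_j(g)$ count the pairs $(x,I)$ with $x\in Z$, $|I|=j$ and $x+\sum_{i\in I}y_i=g$. Put $\mu=|Z|\binom nj/C$.*

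*If $1\le j\le k$ and $|Z|n^{j-1}\le C$, then w.h.p. $f_j(g)\le4\mu+\tilde O(1)$ for all $g$. If moreover the $y_i$ are independent and uniform, then w.h.p. $|f_j(g)-\mu|=\tilde O(1+\sqrt\mu)$ for all $g$.*

*Proof.* We use Freedman's inequality [14]: a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.

By induction on $j$, w.h.p. $f_{j-1}\le b$ everywhere, for some $b=\tilde O(1)$. For $j=1$ this is the assumption on $Z$. Reveal the $y_i$ in order, and stop if some value of $f_{j-1}$ on the revealed variables exceeds $b$.

Revealing $y_i$ adds at most $b$ to $f_j(g)$. For $i<n$, the conditional mean of this increment is at most $2|Z|\binom{i-1}{j-1}/C$. In the uniform case it is exactly half of this bound, for every $i$. These means add up to at most $2\mu$, and the variances to at most $2b\mu$. A deviation of $(b+\sqrt{b\mu})\log^2N$ therefore has probability $e^{-\Omega(\log^2N)}$. A union bound over $g$ ends the proof. □

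The last property adapts the argument of Park and Pham [11] to a sample with dependent entries.

Let $\Omega$ be a finite set and let $\mathcal H$ be a family of subsets of $\Omega$ of size at most $t$. Let $R$ be a random sequence of $r\ge2t$ elements of $\Omega$, whose law is invariant under permutations of the positions.

**Definition 2.** *Consider an outcome $R$. A set $T\subseteq\Omega$ with $|T|\le t$ is **insertable** if overwriting the last $|T|$ entries of $R$ by the elements of $T$ gives a sequence of probability at least $2^{-|T|}\Pr(R)$. The outcome is **$\kappa$-good** if there is a distribution $\nu$ on $\mathcal H$ such that:*

- *$\nu(\{A: A\supseteq T\})\le\kappa^{|T|}$ for every $T$;*
- *every subset of a set in the support of $\nu$ is insertable.*

The distribution $\nu$ may depend on $R$ in any way. We shall need this freedom.

**Property 4.** *Let $h=\lfloor\log_2t\rfloor+1$, $u=\lfloor r/2h\rfloor$ and $z=8\kappa|\Omega|/u$. If $z\le\frac12$, the probability that $R$ is $\kappa$-good and its entries contain no member of $\mathcal H$ is at most $2z$.*

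*Proof.* For $i\le h$, let $R_i$ be the set of entries in positions $(i-1)u+1,\dots,iu$. Put $\mathcal H_0=\mathcal H$. Consider the inclusion-minimal sets among the $A\setminus R_i$ with $A\in\mathcal H_{i-1}$. Those of size greater than $t/2^i$ form $\mathcal U_i$, and the others form $\mathcal H_i$.

If $R$ contains no member of $\mathcal H$, then $\mathcal H_h$ is empty. Every member of $\mathcal H$ then contains a member of some $\mathcal U_i$. If $R$ is also $\kappa$-good, it follows that
$$\sum_i\ \sum_{T\in\mathcal U_i,\ T\text{ insertable}}\kappa^{|T|}\ge1.\tag{2}$$

Fix $j\ge1$. A set of size $j$ can occur only for the index $i$ with $t/2^i<j\le t/2^{i-1}$. Let $p_j$ be the probability that the last $j$ entries are distinct and form a member of $\mathcal U_i$.

Overwriting these entries does not change $\mathcal U_i$. Each $T$ can be written in $j!$ orders, and each resulting sequence comes from at most $|\Omega|^j$ outcomes. So the expected number of insertable sets of size $j$ in $\mathcal U_i$ is at most $(2|\Omega|)^jp_j/j!$.

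To bound $p_j$, condition on the first $(i-1)u$ entries, and on the multiset formed by the next $u$ entries and the last $j$. If the event is possible, this multiset contains a member of $\mathcal H_{i-1}$. Fix one, $A^*$.

If the last entries form $T\in\mathcal U_i$, then $A^*\setminus R_i\subseteq T$. By minimality the two sets are equal, so $T\subseteq A^*$. As $|A^*|<2j$, there are at most $4^j$ candidates for $T$. Since $T$ is disjoint from $R_i$, each of its elements occurs once in the multiset. Each candidate thus has probability at most $\binom{u+j}j^{-1}\le j!/u^j$.

The left side of (2) therefore has expectation at most $\sum_{j\ge1}z^j\le2z$. □

## 3 Construction of an optimal solution

We first set aside a random reserve of $k$-blocks and put almost all other items into $k$-blocks. We then describe many sets of additional zero-sum tuples that would absorb the remaining items. Finally, Property 4 shows that the reserve contains one of these sets.

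### 3.1 Almost all items fit into blocks

Let $\delta=\varepsilon/20k$ and let $t$ be an even integer with $t\sim N^{1-5\delta}$. Put
$$m=k(k-2),\quad n=mt+k-\frac t2,\quad D_1=\frac1C\binom{N-n}{k-1},\quad D_2=\frac{t^{k-1}}C,\quad q=\frac{N^{-3\delta}}{D_1}.$$
Then $D_1\sim D$, and $D_2\ge N^{\varepsilon/2}$ for large $N$.

Let $Y$ consist of the first $n$ items outside $X$, and let $V$ be the set of items outside $X\cup Y$. *Mark* each $k$-block contained in $V$ independently with probability $q$. The *reserve* consists of the marked blocks that meet no other marked block. Let $r$ be their number.

**Property 5.** *W.h.p. $r=\Theta(N^{1-3\delta})$, and the items outside $\mathcal F$, $Y$ and the reserve can be partitioned into $k$-blocks and a set $W$ of exactly $t/2$ items.*

*Proof.* We use the following case of the theorem of Molloy and Reed ([12], see also [15, Theorem 2.1]). Let $\Delta$ be large. If a $k$-uniform hypergraph has degrees at most $\Delta$ and any two vertices lie in at most $\Delta^{1/4}$ edges, then its edges split into at most $\Delta+\Delta^{1-1/(2k)}$ matchings.

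The set $V^+=[n+1..N]$ contains $V$, and $|V^+\setminus V|=|X|=O(N^{1-\varepsilon})$. Let $H$ be the hypergraph of $k$-blocks in $V^+$, and let $\xi=N^{-\varepsilon/3}$. Apply Property 3 with $Z=\{0\}$. W.h.p. any two vertices of $H$ lie in $\tilde O(1)$ edges, and all degrees are $(1+O(\xi))D_1$. Fix such sizes and, for this proof only, extend the marking to all edges of $H$.

Call a vertex *free* if it lies in no marked edge, and let $1_v$ indicate that $v$ is free. Let $\theta=(1-q)^{D_1}$ and $\Delta=\theta^{k-1}D_1$. Any $j\le2k$ given vertices are all free with probability $(1+O(\xi))\theta^j$. Let $d(v)$ count the edges at $v$ whose vertices are all free. Then
$$\mathbb E\,d(v)=(1+O(\xi))\theta^kD_1,\qquad \mathbb E\,d(v)^2=(1+O(\xi))\theta^{2k-1}D_1^2.$$
Hence $\mathbb E(d(v)-\Delta1_v)^2=O(\xi D_1^2)$, and $\Gamma=\sum_v|d(v)-\Delta1_v|$ has mean $O(\sqrt\xi ND_1)$.

In the hypergraph induced on the free vertices, delete at most $\Gamma+N$ edges to make all degrees at most $\Delta$. The largest matching given by the theorem above misses
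$$O\big((\Gamma+N)/\Delta+N\Delta^{-1/(2k)}\big)$$
free vertices. This quantity has mean $O(N^{1-10\delta})$. Discard from the matching the at most $|X|$ edges not contained in $V$.

The number of marked edges is binomial with mean $\Theta(N^{1-3\delta})$. On average, $O(N^{1-6\delta})$ of them meet another marked edge and $O(|X|)$ are not contained in $V$. All the others are in the reserve. This gives the estimate of $r$.

It also shows that w.h.p. the matching covers all but $o(t)$ of the items outside $\mathcal F$, $Y$ and the reserve. The number of uncovered items is congruent to $-n\equiv t/2$ modulo $k$. We discard edges of the matching until it equals $t/2$. □

We choose this partition by a fixed rule that sees only $X$, the marked sets, and the sizes outside $Y$ and the reserve. All items outside $Y\cup W$ now lie in disjoint blocks. Therefore *the sum of $Y\cup W$ is zero*.

Let $\Omega$ be the set of ordered $k$-tuples of residues with sum zero, so that $|\Omega|=C^{k-1}$. Reading the sizes of the reserve blocks in index order gives a sequence $R\in\Omega^r$. The *record* consists of $X$, the marked sets (as sets of indices), and all sizes outside the reserve.

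**Property 6.**

*(a) Given the record, a value of $R$ has probability zero if it makes a short block meet the reserve. Otherwise its probability is proportional to $(1-q)^e$, where $e$ is the resulting number of $k$-blocks in $V$.*

*(b) Let $I\subseteq Y$ with $2\le|I|=O(1)$. Given $X$, the marked sets and all sizes outside $I$, the law of the sizes in $I$ is at most twice the uniform law on vectors with the required sum.*

*Proof.* (a) The set $X$ agrees with the record exactly when no short block meets the reserve. In that case, if the record has $c$ marked sets, this marking has probability $q^c(1-q)^{e-c}$.

(b) Given $X$, the marking does not depend on the sizes in $Y$. So the law is the stated uniform law, conditioned on no short block meeting $I$. A set that contains all of $I$ has a sum fixed by the conditioning and imposes nothing new. There are $O(N^{k-2})=o(C)$ other sets of fewer than $k$ items that meet $I$, and each has a uniform sum. The condition thus has probability at least $\frac12$. □

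Property 3 now gives two facts that hold w.h.p. For the second we use Property 6(b), with $Z=\{0\}$ and with $Z$ the sizes in $W$.

- **(F1)** Every residue is the size of $\tilde O(1)$ items.
- **(F2)** Every residue is the sum of $O(D_2)$ sets of $k-1$ items of $Y\cup W$ having at most one item in $W$.

### 3.2 Chains of virtual items

We arrange the $mt+k$ items of $Y\cup W$ in a row. The row has one initial place, then $t$ *segments*, then $k-1$ final places. A segment consists of a *link* of $k-2$ places followed by $k-2$ *leaves* of $k-1$ places each. The first place of its first leaf is its *guest* place. The items of $W$ occupy the guest places of the odd segments. The other $n$ places, called $Y$-places, receive the items of $Y$.

Let $\rho_i$ be the sum of the row up to the end of segment $i$, and let $\rho_0$ be the size of the initial item. Let $\lambda_i$ and $\sigma_{i,1},\dots,\sigma_{i,k-2}$ be the sums of the link and leaves of segment $i$.

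**Definition 3.** *The **chain** of the row consists of the tuples*
$$\tau_i=(-\rho_{i-1}-\lambda_i,\ -\sigma_{i,1},\ \dots,\ -\sigma_{i,k-2},\ \rho_i)\in\Omega,\qquad 1\le i\le t.$$
*We regard their entries as $kt$ **virtual** items, added to the $N$ **real** items.*

The virtual items together with $Y\cup W$ split into the following $k$-blocks:

- each leaf with its own entry;
- the link of segment $i$ with the first entry of $\tau_i$ and the last entry of $\tau_{i-1}$ (the initial item if $i=1$);
- the final places with the last entry of $\tau_t$.

The last set is a block because $Y\cup W$ has sum zero.

By Property 6(a), a tuple that creates a short block can never occur in the reserve. We therefore need chains that avoid such coincidences.

**Definition 4.** *A chain is **clean**, with constant $K$, if the following hold for every $i$ among the real items and the entries of $\tau_1,\dots,\tau_i$.*

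1. *No short block contains an entry of $\tau_i$.*
2. *No entry of $\tau_i$ has the same size as a real item or an entry of an earlier tuple.*
3. *At most $KN^\delta D$ of the $k$-blocks contain an entry of $\tau_i$. At most $KN^\delta D_2$ of these have all their real items in $Y$.*

Put $W$ in its places in a uniformly random order. Independently, list $Y$ in a uniformly random order, with sizes $y_1,\dots,y_n$. Define the constants
$$d=\lceil2/\delta\rceil,\qquad b=(2k+1)^d,\qquad E=b(m+k),\qquad w=(2E+1)m+k.$$
A *schedule* is a permutation $\beta$ of $[1..n]$ with $|\beta(p)-p|\le w$ for all $p$. It puts $y_{\beta(p)}$ in the $p$-th $Y$-place.

**Property 7.** *There is a constant $K$ such that, w.h.p. over the sizes, the marking and the two orders, some schedule gives a clean chain.*

*Proof.* We show that only a bounded number of items must be avoided at each segment, and then build the schedule greedily.

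*Tests.* The *window* $I_i$ is the set of indices in $[1..n]$ within distance $w$ of the number of a $Y$-place of segment $i$. A *test* at step $i$ is an expression in the real items and the entries of $\tau_1,\dots,\tau_i$ that involves an entry of $\tau_i$. There are three types.

- Type 1: a sum of fewer than $k$ distinct items, or an entry of $\tau_i$ minus a real item or an entry of an earlier tuple. There are $O(N^{k-2})$ of these.
- Type 2: a sum of $k$ distinct items. There are $O(N^{k-1})$ of these.
- Type 3: a test of type 2 whose real items lie in $Y$. There are $O(t^{k-1})$ of these.

Under a schedule, a test has value $a\cdot y+g$. Here $a\in\{-k,\dots,k\}^{I_i}$ is its vector of coefficients on the window, and $g$ is the contribution of the other sizes. Every schedule puts in the first $p$ of the $Y$-places all indices up to $p-w$ and none beyond $p+w$. So each test has only $O(1)$ possible values of $g$ over all schedules. These values do not depend on the sizes in the window.

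Call a residue $x$ *dangerous* if $-x$ is a possible value of $g$ for some test of type 1, or for more than $N^\delta D$ tests of type 2, or for more than $N^\delta D_2$ tests of type 3. By counting, $O(CN^{-\delta})$ residues are dangerous. Call $a\in\{-k,\dots,k\}^{I_i}$ *bad* if it is not a constant vector and $a\cdot y$ is dangerous.

*There are few bad vectors.* Condition on $X$, the marked sets, the orders and the sizes outside the window. This fixes the dangerous residues.

Suppose that $a_1,\dots,a_j$ and the all-ones vector are linearly independent over $\mathbb Q$. A square integer system with determinant $\Delta'\neq0$ has at most $|\Delta'|$ solutions modulo $C$. Apply this to a nonsingular minor of these $j+1$ vectors. With Property 6(b), it shows that $(a_1\cdot y,\dots,a_j\cdot y)$ takes each value with probability $O(C^{-j})$. Hence $a_1,\dots,a_j$ are all bad with probability $O(N^{-\delta j})$.

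A space of dimension $d$ contains at most $b$ vectors with entries in $\{-k,\dots,k\}$. So if more than $b$ vectors are bad, then $d$ of them are independent together with the all-ones vector. This has probability $O(N^{-2})$.

Thus w.h.p. every window has at most $b$ bad vectors. Taking $j=1$, w.h.p. the last $E+m$ windows have none. We assume both facts, together with (F1) and Property 2.

*The schedule.* Put $y_1$ in the initial place. At the start of step $i$, consider the bad vectors of $I_i$ that have at most $m+k$ nonzero coordinates at unused indices. An unused index is *blocked* if one of these vectors is nonzero there. At most $E$ indices are blocked.

Fill the $Y$-places of segment $i$ in order. The guest place, when $i$ is even, gets the smallest unused index. Every other place gets the smallest unused index that is not blocked. This is possible, since fewer than $E+m$ indices remain only in the last steps, where none is blocked. The final places get the remaining indices in order.

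We have $\beta(p)\le p+E$, because only blocked indices are skipped. So, once the $v$-th $Y$-place is filled, at most $E$ indices up to $v$ are unused. Every later even step uses the smallest unused index. The index $v$ is therefore placed at a $Y$-place of number at most $v+w$, and $\beta$ is a schedule.

*The chain is clean.* We argue by induction on $i$. Call the items of segment $i$ other than its guest *fresh*. The link and each leaf contain at least $k-2$ fresh items, and no fresh index is blocked. The vector $a$ of a test has at most $m+k$ nonzero coordinates at indices unused at the start of the step. There are three cases.

*Case 1: $a$ is nonzero at a fresh index and is not constant.* Then $a$ is not bad, so $a\cdot y$ is not dangerous. No such test of type 1 vanishes. As there are $O(1)$ vectors $a$, the numbers of such tests of types 2 and 3 that vanish are $O(N^\delta D)$ and $O(N^\delta D_2)$.

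*Case 2: $a$ is a nonzero constant vector.* The window contains the $k-1$ smallest indices still unused after step $i$. The test must contain these $k-1$ real items. So it is not of type 1, and there are at most $k$ such tests.

*Case 3: $a$ is zero at every fresh index.* The last entry of $\tau_i$ has coefficient $+1$ at all fresh indices, of which there are at least two. Every other entry has coefficient $-1$ at the fresh indices of its own link or leaf. So the test is not a difference. If it is a sum containing the last entry, it must be the whole tuple $\tau_i$.

Otherwise, each entry of $\tau_i$ in the sum is accompanied by all fresh items of its link or leaf. As $2(k-1)>k$, there is only one such entry. With these fresh items it gives one of the following:

- $k-1$ terms of sum $-\rho_{i-1}$, for the link;
- $k-1$ terms whose sum is minus the size of the guest, for the first leaf;
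- $k$ terms of sum zero, for another leaf.

No real item has size zero, and $\rho_{i-1}\ne0$ by induction. Hence no test of type 1 vanishes, which proves conditions 1 and 2 for step $i$. In the first two situations, a vanishing sum of $k$ terms needs one more item of a prescribed size. By (F1) and condition 2 there are $\tilde O(1)$ such items. Case 3 thus contributes $\tilde O(1)$ blocks, and condition 3 follows. □

### 3.3 Random chains are spread out

**Property 8.** *Fix sizes and a marking for which (F2) holds. There is a constant $K'$ such that, for every set $J\subseteq\Omega$ of $j\ge1$ tuples, the probability over the two orders that some schedule gives a clean chain containing $J$ is at most*
$$\big(K'N^\delta t/C^{k-1}\big)^j.$$

*Proof.* For distinct $\tau,\tau'\in J$, let $\mu(\tau,\tau')$ count the sets of $k-2$ items of $Y$ that form a block with the last entry of $\tau$ and the first entry of $\tau'$. We may assume that $J$ lies in at least one clean chain. Condition 3 of Definition 4 then gives
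$$\sum_{\tau\ne\tau'}\mu(\tau,\tau')\le jKN^\delta D_2.\tag{3}$$

Fix an assignment of the tuples of $J$ to distinct segments. Let $F$ be the set of ordered pairs of tuples assigned to consecutive segments. Cut the row at both ends of every leaf of the assigned segments. This gives $h+1$ intervals, where $h=(k-1)j$. For the tuples to appear as assigned, each interval must have a prescribed sum.

There are $O(1)^j$ ways in which a schedule can distribute the indices among these intervals. Since the order of $Y$ is uniform, they all give the prescribed sums with the same probability. It is therefore enough to treat the identity schedule, at the cost of a factor $O(1)^j$.

We choose a *key* in each interval. For a pair in $F$, the interval between its two sets of leaves is just a link, which is its own key. A leaf is also its own key. Every other interval contains at least $k-1$ of the $Y$-places, and we take $k-1$ of them as its key.

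Reveal the intervals in order of increasing length, revealing the key last within each interval. Ignore the last interval, which is not a link. A key of $k-1$ places has $O(D_2)$ fillings that give the prescribed sum, by (F2). The link of a pair $(\tau,\tau')\in F$ has at most $(k-2)!\,\mu(\tau,\tau')$.

It remains to bound from below the number of items available for each key place. At least half of the places in any interval are $Y$-places. While the $a$-th interval is revealed, the $h+1-a$ longest intervals are untouched. So at least $t(h+1-a)/(h+1)$ items of $Y$ are available, and
$$\prod_{a=1}^h\frac{h+1-a}{h+1}=\frac{h!}{(h+1)^h}\ge e^{-h}.$$
The places of $W$ that lie in keys are revealed before all its other places, because any other interval meeting $W$ contains a whole segment. If there are $c$ of them, the product of the numbers of available items is $\frac t2(\frac t2-1)\cdots(\frac t2-c+1)\ge(t/2e)^c$.

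Since $D_2=t^{k-1}/C$, the assignment is realized with probability at most
$$O(1)^j\,C^{-(h-|F|)}\prod_{F}\frac{\mu(\tau,\tau')}{t^{k-2}}
=O(1)^j\,C^{-h}\,t^{|F|}\prod_F\frac{\mu(\tau,\tau')}{D_2}.$$

A given $F$ arises from at most $t^{j-|F|}$ assignments, and each tuple has at most one successor in $F$. Summing over all assignments gives at most
$$O(1)^j\Big(\frac t{C^{k-1}}\Big)^j\prod_{\tau\in J}\Big(1+\sum_{\tau'\neq\tau}\frac{\mu(\tau,\tau')}{D_2}\Big).$$
By (3) and the inequality of arithmetic and geometric means, the product is at most $(1+KN^\delta)^j$. □

### 3.4 The exact optimum

*Proof of Theorem 2.* Condition on a record for which Property 5 holds. Let $\mathcal H$ be the family of sets $A\subseteq\Omega$, with $|A|\le t$, such that $Y\cup W$ and the entries of $A$ can together be partitioned into $k$-blocks. This family depends only on the record. Every clean chain belongs to it, since its tuples are distinct. By Property 6(a), the law of $R$ is invariant under permutations.

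Suppose that $R$ is such that (F2) holds and the random orders admit a clean chain with probability at least $\frac12$. By Property 7 and Markov's inequality, this is true w.h.p. over the record and $R$. Choose one clean chain for each pair of orders that admits one. Let $\nu$ be the law of this chain, conditioned on its existence. By Property 8, $\nu$ satisfies the first condition of Definition 2 with
$$\kappa=2K'N^\delta t/C^{k-1}.$$

Let $T$ be a subset of a clean chain, and overwrite the last $|T|$ tuples of $R$ by $T$. No short block meets the new reserve, by condition 1 of Definition 4. The number of $k$-blocks in $V$ increases by at most $|T|KN^\delta D$, by condition 3. Moreover,
$$(1-q)^{KN^\delta D}=1-O(N^{-2\delta})\ge\tfrac12 .$$
So $T$ is insertable by Property 6(a), and $R$ is $\kappa$-good.

We now apply Property 4. We have $r\ge2t$ and
$$z=O\big(N^\delta t\log N/r\big)=O(N^{-\delta}\log N)=o(1).$$
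Averaging over the record, w.h.p. the reserve contains a member $A$ of $\mathcal H$.

Take one reserve block for each tuple of $A$, and repartition these items together with $Y\cup W$ into $k$-blocks. Keep the other reserve blocks and the blocks of Property 5. Every item outside $\mathcal F$ now lies in exactly one $k$-block. □

*Proof of Theorem 1.* Suppose that no block has size at most $k-2$. A partition into $B$ blocks has at most $P$ blocks of size $k-1$, so $N\ge kB-P$. By Property 1,
$$S^*\ge N+M-\lfloor(N+P)/k\rfloor.\tag{4}$$

By Property 2, w.h.p. this assumption holds and $P=(1+o(1))D\ge k$. Choose a maximum family of disjoint short blocks by a fixed rule. Drop at most $k-1$ of them, so that the number $p$ of blocks left satisfies $k\mid N+p$. The number $N-(k-1)p$ of other items is then divisible by $k$. Theorem 2 gives w.h.p. a partition into
$$p+\frac{N-(k-1)p}k=\frac{N+p}k=\Big\lfloor\frac{N+P}k\Big\rfloor$$
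blocks. So equality holds in (4).

The algorithm lists all short blocks. If one of them has size at most $k-2$, or if a component exceeds the constant bound of Property 2, it returns the trivial bound $N$. Otherwise it computes $P$ by exhaustive search in each component and returns the right side of (4). Its output is always a lower bound, and w.h.p. it is the optimum. □

## 4 Conclusion

We have determined, with high probability, the exact optimum of Min-FIBP for uniformly random items that exactly fill identical bins, throughout the ranges (1). Apart from rounding, it depends only on $N$, $M$ and the sparse family of smallest blocks. These instances therefore provide benchmarks whose optimal value can be computed in polynomial time with high probability, without planting a solution.

Three questions seem the most important. First, our algorithm gives the optimal value, but Property 4 is an existence argument: can an optimal packing also be found in polynomial time? Second, what is the optimum when $C=N^{j+o(1)}$ for an integer $j$, where the typical block size changes? Finally, does a similar formula hold when the capacities are also random, as in the settlement of debts?
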